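# Sharp Bounds on the Cluster Sets of Efficient Methods in Constrained Nonconvex Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider inequality constrained problems in $\mathbb R^n$ with lower-$C^2$ data, a bounded level set and the Mangasarian–Fromovitz qualification at the solutions. We ask how large, in the worst case, the set of accumulation points of an efficient black-box method must be. For methods that reach a KKT residual $\varepsilon$ in $\varepsilon^{-\alpha}$ oracle calls, up to logarithmic factors, with $2n/(n+2)\le\alpha<(n-1)/2$, we give exact answers. Every deterministic method can be forced to accumulate on a set of positive volume. For randomized methods, the best bound on the Hausdorff dimension of this set is $n-2\alpha$. For both kinds, the best bound on its covering dimension is $n-1-\lfloor2\alpha\rfloor$. The bounds are attained by an exact penalty method that needs no problem constants. Its whole sequence converges whenever the dimension of the solution set exceeds the corresponding bound, with no Łojasiewicz assumption. The lower bounds hold already for unconstrained $C^2$ functions whose stationary points are all global minimizers.

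**Keywords** Nonconvex optimization · Nonsmooth optimization · Exact penalty functions · Lower-$C^2$ · Oracle complexity · Cluster sets

**Mathematics Subject Classification** 90C26 · 90C60 · 28A78

## 1 Introduction

Two things are usually asked of a method for nonconvex optimization: it should find approximate KKT points quickly, and its iterates should settle down. The first requirement is well understood. Smooth problems need $O(\varepsilon^{-2})$ oracle calls, and weakly convex problems need $O(\varepsilon^{-4})$ calls [3–5]. Both exponents are optimal among dimension-free bounds [6,7].

The second requirement is more delicate. Yang, Pang, Ma and Shen [1] extended the redistributed bundle method of Hare and Sagastizábal [2] to lower-$C^2$ constraints through an exact penalty. Their main theorem states that the sequence of stability centers converges to a KKT point. For infinitely many serious steps, the proof shows that its accumulation points are KKT points. Convergence of a whole sequence is normally obtained from a Kurdyka–Łojasiewicz inequality [8–10], and particular methods are known to diverge without one [8,11]. These results do not tell us how large the set of accumulation points, or *cluster set*, has to be when the method may be designed freely.

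In this paper, we answer this question for lower-$C^2$ problems that have a bounded level set and satisfy a constraint qualification at their solutions. We say that a method has *order* $\alpha$ if it reaches a KKT residual $\varepsilon$ in $\varepsilon^{-\alpha}$ calls, up to logarithmic factors. For $2n/(n+2)\le\alpha<(n-1)/2$, we prove the following (Theorem 5.2).

- For every deterministic method of order $\alpha$, there is a $C^2$ function on which the cluster set fills the unit ball up to an arbitrarily small volume.
- Some randomized method of order $\alpha$ almost surely keeps the Hausdorff dimension of the cluster set at most $n-2\alpha$. No method of order $\alpha$ guarantees less.
- The best guarantee on the covering dimension is $n-1-\lfloor2\alpha\rfloor$, with or without randomization.

For example, when $\alpha=2$ and $n\ge6$, the two dimensions are $n-4$ and $n-5$. When $\alpha=4$ and $n\ge10$, they are $n-8$ and $n-9$.

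The upper bounds come from a convergence theorem of an unusual kind: the whole sequence converges as soon as the solution set is *large* enough. The dimension thresholds in this theorem are sharp as well.

The closest earlier algorithms are those for smooth problems in fixed dimension. We use the grid warm start of Vavasis [12]. The idea of searching lower-dimensional sets comes from Bubeck and Mikulincer [13] and Hollender and Zampetakis [14], who search hyperplanes at a prescribed accuracy. We search flats of higher codimension and the random fractals studied by Hawkes [15], and we break ties by the classical leftmost-branch rule. Our lower bounds hide thin regions from the oracle, a device used for another purpose by Kornowski and Shamir [16].

In Sect. 2, we give definitions and assumptions. The method is presented in Sect. 3 and analyzed in Sect. 4. In Sect. 5, we construct the worst-case functions and derive the sharp bounds. Sect. 6 concludes.

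## 2 Definitions and Assumptions

We consider the problem
$$\min f(x)\quad\text{s.t. } F(x)\le0,\qquad x\in\mathbb R^n,\quad n\ge2.\tag{1}$$
Several constraints are covered by taking their maximum. We write $f^*$ for the optimal value and $X^*$ for the set of global solutions. The closed unit ball is $B$, and $S_t:=S+tB$ for a set $S$.

### 2.1 Lower-$C^2$ Functions and Dimensions

A finite function is lower-$C^2$ on $\mathbb R^n$ if and only if, on each ball, it becomes convex after adding $\frac\eta2|\cdot|^2$ for some $\eta$ [17, Theorem 10.33]. Hence its subdifferential is locally bounded, has a closed graph, and obeys the sum and maximum rules of convex analysis.

We denote Hausdorff dimension by $\dim_H$ and covering dimension by $\dim$. A compact set has $\dim\le q$ if it has finite open covers of arbitrarily small mesh in which no point lies in more than $q+1$ sets. We use four classical facts.

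**(F1)** (Frostman; see [18, Chap. 8].) Let $K$ be compact. If $\dim_HK>t$, then $K$ carries a probability measure with $\mu(E)\le C(\operatorname{diam}E)^t$ for all Borel sets $E$. If $K$ carries a probability measure with $\iint|x-y|^{-t}\,d\mu\,d\mu<\infty$, then $\dim_HK\ge t$.

**(F2)** (Nöbeling; see [19].) A set in $\mathbb R^n$ whose points have at most $q$ rational coordinates has $\dim\le q$.

**(F3)** (Lebesgue; see [19].) If no member of a finite open cover of a $k$-cube meets two opposite faces, then some point lies in $k+1$ members.

**(F4)** (Disc theorem; see [20] and [21, Sect. 8.3].) Let $Q_1,\dots,Q_q$ be disjoint closed cubes in an open set $\Omega\subset\mathbb R^n$. Let $e_t$ be an orientation-preserving smooth embedding of a neighborhood of $Q_t$ into the component of $\Omega$ containing $Q_t$, and suppose that the sets $e_t(Q_t)$ are disjoint. Then some compactly supported diffeomorphism of $\Omega$ agrees with $e_t$ on $Q_t$ for every $t$.

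Fact (F4) is usually stated for one ball. To obtain this form, enlarge the cubes slightly to smooth balls and use induction. Removing finitely many disjoint smooth balls does not disconnect a component when $n\ge2$.

### 2.2 Assumptions

**Assumption 2.1**

(i) The functions $f$ and $F$ are lower-$C^2$ on $\mathbb R^n$.

(ii) The value $f^*$ is finite, and $\{x\mid f(x)\le f^*+M_0\}$ is bounded for some $M_0>0$.

(iii) We have $0\notin\partial F(x)$ for every $x\in X^*$ with $F(x)=0$.

Let $\mathcal P$ denote the class of these problems. For each of them, $X^*$ is nonempty and compact.

Condition (iii) is the Mangasarian–Fromovitz qualification at the solutions. It follows from the augmented Slater condition of [1]. Indeed, suppose that $F+\frac\eta2|\cdot|^2$ is convex on a convex set of diameter $D$ containing $X^*$ and a point $\tilde x$ with $F(\tilde x)<-\frac\eta2D^2$. A point violating (iii) would give $F(\tilde x)\ge-\frac\eta2D^2$ by the subgradient inequality.

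We use the penalty function $P_c:=f+cF_+$, where $F_+:=\max\{F,0\}$. The following exactness property is standard.

**Proposition 2.1** *Under Assumption 2.1, there is $c_0>0$ such that $L:=\{P_{c_0}\le f^*+1/c_0\}$ is compact and the following hold for all $c\ge c_0$.*

1. *If $z\in L$, $s\in\partial P_c(z)$ and $|s|\le1$, then $F(z)\le0$ and $s=g+\lambda h$, where $g\in\partial f(z)$, $h\in\partial F(z)$, $\lambda\ge0$ and $\lambda F(z)=0$.*
2. *The minimum of $P_c$ is $f^*$, and it is attained exactly on $X^*$.*

*Proof* The sets $\{P_c\le f^*+1/c\}$, $c\ge1/M_0$, are compact and decrease to $X^*$. By (iii) and the closed graph property, there are a bounded open set $O\supset X^*$ and $\sigma>0$ such that $|h|\ge\sigma$ whenever $z\in O$, $F(z)\ge0$ and $h\in\partial F(z)$. Let $T$ bound the subgradients of $f$ on $O$. Choose $c_0\ge1/M_0$ with $L\subset O$ and $c_0\sigma>T+1$.

At an infeasible point of $L$, every element of $\partial P_c=\partial f+c\,\partial F$ has norm greater than $1$. Together with the maximum rule, this proves item 1. The minimum of $P_c$ is attained and is at most $f^*$. Its minimizers therefore lie in $L$, and they are feasible by item 1. This proves item 2. □

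In particular, $P_{c_0}(x_k)\to f^*$ implies $\operatorname{dist}(x_k,X^*)\to0$.

### 2.3 Methods and Their Order

At a query point, the oracle returns the values of $f$ and $F$ and one subgradient of each. After $k$ answers, a *method* reports a point $x^k$ and chooses its next query. Both are arbitrary Borel functions of the answers and of a random seed. A deterministic method does not use the seed. This model allows averaging, restarts and unlimited memory. The *cluster set* $\mathcal C$ of a run is the set of accumulation points of $\{x^k\}$.

We measure accuracy by nearness to an approximate KKT point:
$$\operatorname{res}(x):=\inf\big\{|x-z|+|g+\lambda h|\ \big|\ F(z)\le0,\ g\in\partial f(z),\ h\in\partial F(z),\ \lambda\ge0,\ \lambda F(z)=0\big\}.$$
If $F\equiv-1$ and $\nabla f$ is $1$-Lipschitz, then $\operatorname{res}(x)=|\nabla f(x)|$.

**Definition 2.1** Let $N(\varepsilon):=\inf\{k\ge1\mid\operatorname{res}(x^k)\le\varepsilon\}$. A run has *order* $\alpha$ if there is $C$ such that
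$$N(\varepsilon)\le\varepsilon^{-\alpha}\log^C(1/\varepsilon)$$
for all sufficiently small $\varepsilon$. A method has order $\alpha$ on $\mathcal P$ if, on each problem in $\mathcal P$, its run almost surely has order $\alpha$.

The constants may depend on the problem and on the run.

## 3 The Method

Throughout Sects. 3 and 4, we fix $\alpha$ with $2n/(n+2)\le\alpha<n/2$.

### 3.1 Local Convexification and Test Trees

The method works in rounds $\ell=1,2,\dots$. As in [1], we convexify the penalty function around a center $x$. In round $\ell$ we use
$$\Phi_x(y):=P_\ell(y)+\ell^2|y-x|^2 .$$
We apply $\ell^2$ steps of the center-of-gravity cutting-plane method to $\Phi_x$ on $x+B$. Its first query is $x$, and it stops early if it meets a zero subgradient. Let $y(x)$ be the best query point. We call $e(x):=\Phi_x(y(x))$ the *score* of $x$.

This procedure is well defined even if $\Phi_x$ is not convex, and it always gives
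$$e(x)=P_\ell(y(x))+\ell^2|y(x)-x|^2\le P_\ell(x).\tag{2}$$
If $\Phi_x$ is convex on $x+B$ and has oscillation $M$ there, then [22, Theorem 2.1]
$$e(x)\le\min_{x+B}\Phi_x+M(1-\mathrm e^{-1})^{\ell^2/n}.\tag{3}$$

A *test tree* $T$ consists of families $T(0),T(1),\dots$ of closed dyadic cubes with the following properties:

- $T(0)$ is a single unit cube with integer vertices;
- each cube of $T(\ell+1)$ is one of the $2^n$ children of a cube of $T(\ell)$;
- $|T(\ell)|=O(4^{\alpha\ell})$.

We say that $T$ *hits* $X^*$ if, at every level, some cube of $T$ meets $X^*$.

The method uses a sequence $T_1,T_2,\dots$ of test trees, chosen independently of the problem. Cubes of different trees are regarded as distinct. Fix an order on the $2^n$ children of a cube. We order the cubes of each level first by the index of their tree, and then lexicographically by their path from the root.

### 3.2 Algorithm

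**Step 0 (Initialization)** Set $\ell:=1$ and report the origin.

**Step 1 (Parameters)** Set
$$h_\ell:=2^{-2\alpha\ell/n},\qquad\tau_\ell:=\ell^34^{-\ell},\qquad s_\ell:=\ell^24^{-\ell}.$$
Call $T_i$ *active* if $i\le\ell$ and $|T_i(\ell)|\le\ell\,4^{\alpha\ell}$.

**Step 2 (Scores)** Compute the scores of all points of $h_\ell\mathbb Z^n\cap[-\ell,\ell]^n$ and of the centers of all level-$\ell$ cubes of the active trees. Let $e_\ell$ be the least score.

**Step 3 (Selection)** A cube from Step 2 *passes* if its center has score at most $e_\ell+\tau_\ell$. Let $u_\ell$ be the center of the first passing cube. If no cube passes, let $u_\ell$ be a point with score $e_\ell$.

**Step 4 (Serious steps)** Set $z:=y(u_\ell)$. While $|y(z)-z|>s_\ell$, replace $z$ by $y(z)$, making at most $4^{\alpha\ell}$ replacements. Call the final point $z_\ell$.

**Step 5 (Report)** Report $z_\ell$ until the next round is complete. Increase $\ell$ by $1$ and go to Step 1.

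The penalty and convexification parameters grow with $\ell$, so no constant of the problem is needed. Step 3 takes the first acceptable cube rather than the best one, and this makes the selection stabilize.

## 4 Convergence Analysis

### 4.1 Asymptotic Optimality and Complexity

**Lemma 4.1** *Under Assumption 2.1, the following hold for all large $\ell$. Every score is at least $f^*$. If $\operatorname{dist}(x,L)\le1$, then $\Phi_x$ is $\ell^2$-strongly convex on $x+B$ and*
$$e(x)\le\min_{x+B}\Phi_x+16^{-\ell}.$$
*In particular,*
$$e(x)\le f^*+\ell^2\operatorname{dist}(x,X^*)^2+16^{-\ell}\qquad\text{if }\operatorname{dist}(x,X^*)\le1.\tag{4}$$

*Proof* The first claim follows from Proposition 2.1. Let $\eta_f$ and $\eta_F$ convexify $f$ and $F$ on a ball containing $L+3B$. Then $\eta_f+\ell\eta_F$ convexifies $P_\ell$ there, and this number is at most $\ell^2$ for large $\ell$. This gives strong convexity. The oscillation of $\Phi_x$ is $O(\ell^2)$, so the error in (3) is eventually at most $16^{-\ell}$. Evaluating $\Phi_x$ at a nearest solution gives (4). □

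**Theorem 4.1** *For any sequence of test trees, the algorithm has order $\alpha$ on $\mathcal P$. Moreover, $\operatorname{dist}(u_\ell,X^*)\to0$ and $\operatorname{dist}(z_\ell,X^*)\to0$. In particular, $\mathcal C\subset X^*$.*

*Proof* Let $\ell$ be large. Some grid point lies within $\sqrt n\,h_\ell/2$ of $X^*$, so (4) gives $e_\ell\le f^*+\ell^3h_\ell^2$. Since $h_\ell\ge2^{-\ell}$,
$$e(u_\ell)\le e_\ell+\tau_\ell\le f^*+2\ell^3h_\ell^2.\tag{5}$$
By (2), every point $z$ of Step 4 satisfies
$$P_{c_0}(z)\le P_\ell(z)\le f^*+2\ell^3h_\ell^2.$$
These points therefore lie in $L$ and approach $X^*$. Inequality (5) also gives $|y(u_\ell)-u_\ell|\to0$. This proves both distance claims.

Each replacement decreases $P_\ell$ by more than $\ell^2s_\ell^2=\ell^616^{-\ell}$. Since $\alpha\ge2n/(n+2)$, the number of replacements is at most
$$2\ell^{-3}\,4^{(2-2\alpha/n)\ell}\le2\ell^{-3}\,4^{\alpha\ell}.$$
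The cap in Step 4 is thus not reached, and $|y(z_\ell)-z_\ell|\le s_\ell$.

Let $\bar y$ minimize $\Phi_{z_\ell}$ on $z_\ell+B$. Strong convexity gives $\frac{\ell^2}2|y(z_\ell)-\bar y|^2\le16^{-\ell}$, so $|\bar y-z_\ell|\le2s_\ell<1$. Hence $2\ell^2(z_\ell-\bar y)\in\partial P_\ell(\bar y)$. Also $P_\ell(\bar y)\le P_\ell(z_\ell)$, so $\bar y\in L$. Proposition 2.1 now yields
$$\operatorname{res}(z_\ell)\le2s_\ell+4\ell^2s_\ell\le6\ell^44^{-\ell}.$$
The first $\ell$ rounds use $O(\ell^{n+2}4^{\alpha\ell})$ oracle calls. The run therefore has order $\alpha$. □

### 4.2 Convergence of the Whole Sequence

**Lemma 4.2** *Under Assumption 2.1, if some test tree hits $X^*$, then $\{x^k\}$ converges to a point of $X^*$.*

*Proof* Call a cube *alive* if, at every later level, one of its descendants in its tree meets $X^*$. Alive cubes exist by hypothesis. The parent of an alive cube is alive. Since a cube has finitely many children, an alive cube also has an alive child.

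Let $Q_j^*$ be the first alive cube of level $j$. Then $Q^*_{j+1}$ is a child of $Q_j^*$, and these cubes shrink to a point $x^*\in X^*$.

For large $\ell$, the tree of $Q_\ell^*$ is active. By (4), the center of $Q_\ell^*$ has score at most $f^*+\tau_\ell\le e_\ell+\tau_\ell$. Thus $Q_\ell^*$ passes, the selected cube does not come after it, and
$$e(u_\ell)\le e_\ell+\tau_\ell\le f^*+2\tau_\ell.\tag{6}$$

Fix $j$. Only finitely many cubes of level $j$ precede $Q_j^*$, and none of them is alive. From some level on, all their descendants therefore lie in a compact set disjoint from $X^*$. Since $\operatorname{dist}(u_\ell,X^*)\to0$, such descendants are selected only finitely often. Hence $u_\ell\in Q_j^*$ for all large $\ell$. As $j$ is arbitrary, $u_\ell\to x^*$, and so $y(u_\ell)\to x^*$.

A replacement of length $t$ decreases $P_\ell$ by at least $\ell^2s_\ell t$. By (6), the total length of the replacements in round $\ell$ is at most $2\tau_\ell/(\ell^2s_\ell)=2/\ell$. Thus $z_\ell\to x^*$. □

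**Theorem 4.2** *Let $2n/(n+2)\le\alpha<n/2$.*

1. *There is a deterministic method of order $\alpha$ on $\mathcal P$ whose sequence converges to a solution whenever $\dim X^*>n-1-\lfloor2\alpha\rfloor$. On every problem in $\mathcal P$, it satisfies $\dim\mathcal C\le n-1-\lfloor2\alpha\rfloor$.*
2. *There is a randomized method of order $\alpha$ on $\mathcal P$ whose sequence almost surely converges to a solution whenever $\dim_HX^*>n-2\alpha$. On every problem in $\mathcal P$, it almost surely satisfies $\dim_H\mathcal C\le n-2\alpha$.*

*Proof* By Theorem 4.1, $\mathcal C\subset X^*$. In each item, the bound on $\mathcal C$ therefore follows from the convergence statement. By Lemma 4.2, it suffices to choose trees such that one of them hits $X^*$.

For item 1, let $d:=\lfloor2\alpha\rfloor$. Consider the $d$-dimensional flats obtained by fixing $n-d$ coordinates at rational values. For each such flat and each unit lattice cube meeting it, take the tree of all dyadic subcubes that meet the flat. There are countably many of these trees, and $|T(\ell)|\le2^{n-d}2^{d\ell}$. If none hits $X^*$, then each point of $X^*$ has at most $n-d-1$ rational coordinates. Then $\dim X^*\le n-d-1$ by (F2).

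For item 2, let $\gamma:=n-2\alpha$. Grow a random tree from a unit lattice cube by retaining each child of a retained cube independently with probability $2^{-\gamma}$. Take countably many independent copies for each root. The sequence $4^{-\alpha\ell}|T(\ell)|$ is a non-negative martingale, so it is almost surely bounded. Thus all the copies are almost surely test trees.

It remains to show that one copy hits $X^*$. This is a result of Hawkes [15], and we recall the argument. Choose $t$ with $\gamma<t<\dim_HX^*$ and a measure $\mu$ on $X^*$ as in (F1). After restricting and normalizing, we may assume that $\mu$ is carried by one half-open unit lattice cube. For a random tree with this root, let $W_\ell$ be $2^{\gamma\ell}$ times the $\mu$-measure of the union of its half-open cubes of level $\ell$. Then $\mathbb EW_\ell=1$.

Consider two points whose last common cube, up to level $\ell$, has level $j$. They are both retained with probability $2^{-\gamma(2\ell-j)}$. Hence
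$$\mathbb EW_\ell^2\le C\sum_{j\ge0}2^{(\gamma-t)j}=:C'<\infty .$$
By the Cauchy–Schwarz inequality, $\Pr(W_\ell>0)\ge1/C'$. The events that some cube of $T(\ell)$ meets $X^*$ decrease with $\ell$. So the tree hits $X^*$ with probability at least $1/C'$, and almost surely one of the independent copies does. □

Merging the two families of trees gives one randomized method with both guarantees.

## 5 Lower Bounds

In this section, $F\equiv-1$ and $p\ge2$ is an integer. The oracle may return all derivatives of $f$ up to order $p$. We put $\|h\|_p:=\max_{0\le i\le p}\sup|D^ih|$. A run *touches* a set within $N$ steps if the set contains one of its first $N$ queries or one of $x^1,\dots,x^N$.

### 5.1 The Choice of the Functions

We build the function in stages. At each stage, its minimizers form a flat floor. We tilt this floor toward a chosen target and dig a new floor in it, placed so that the method does not find it in time. A fast method must then report a point near the target.

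Fix a smooth radial function $\varphi_0$ that vanishes on $B$ and satisfies $|\nabla^2\varphi_0|\le1/2$. We require its radial derivative to be positive outside $B$ and constant outside $2B$.

**Definition 5.1** A *well* is a triple $(\varphi,\psi,\delta)$, where $\varphi\in C^\infty(\mathbb R^n)$, $\psi$ is a smooth diffeomorphism of $\mathbb R^n$ and $\delta>0$, such that:

- **(W1)** $\varphi=\varphi_0$ outside a compact set, $\varphi$ is constant on $K:=\psi(B)$, and $\nabla\varphi\ne0$ outside $K$;
- **(W2)** $\langle\nabla(\varphi\circ\psi)(y),y\rangle>0$ for $1<|y|\le1+\delta$.

We call $K$ the *floor* and put $U:=\psi((1+\delta)B)$. By coercivity, $K$ is the set of minimizers of $\varphi$.

Given $\theta\in(0,1/4]$, we call a pair $(v,S)$ *admissible* if $|v|\le\theta/10$, the set $S\subset(1-\theta/2)B$ is nonempty and compact, and $[v,y]\subset S$ for all $y\in S$.

**Lemma 5.1** *Fix a method, a well $(\varphi,\psi,\delta)$, $\theta\in(0,1/4]$ and $\tau\in(0,1)$. There are $A,\varepsilon_0>0$ such that the following holds for all $0<\varepsilon\le\varepsilon_0$ and all integers $N\ge1$, with $r:=A\varepsilon^{1/p}$.*

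*There is a Borel measure $\nu$ on $\mathbb R^n$ of mass $2N$, carried by at most $2N$ points if the method is deterministic, such that for every admissible pair $(v,S)$ there is a well $(\varphi',\psi',\delta')$ with these properties:*

1. *$\varphi'=\varphi$ outside $U$, and $\|\varphi'-\varphi\|_p\le\tau$.*
2. *$\psi(S_r)\subset K'\subset U'\subset\psi(S_{7r})\subset K$.*
3. *There is $v'$ with $|v'-v|\le r$ such that $\psi'(B\cap V)=K'\cap\psi(v'+V)$ for every linear subspace $V$.*
4. *$|\nabla\varphi'|>\varepsilon$ outside $\psi(S_{7r}\cup2\theta B)$.*
5. *The run on $\varphi'$ touches $\psi(S_{7r})$ within $N$ steps with probability at most $\tau+\nu(S_{7r})$.*

*Proof* We work in the coordinates $y=\psi^{-1}(x)$. The constant $A$ is fixed in Part 3. We take $\varepsilon_0$ small enough that $7r<\theta/2$.

The admissible pairs form a totally bounded set when the sets $S$ are compared in the Hausdorff distance. Choose a finite net of admissible pairs that approximates every admissible pair within $r$ in both components. In Parts 1–3, $(v,S)$ is a member of this net.

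*Part 1: the new floor.* Since $S$ is star-shaped about $v$,
$$\operatorname{dist}(v+t(y-v),S)\ge t\operatorname{dist}(y,S)\qquad\text{for }t\ge1.$$
Hence $\langle\nabla\operatorname{dist}(y,S),y-v\rangle\ge\operatorname{dist}(y,S)$ almost everywhere. Let $\rho$ be the convolution of $\operatorname{dist}(\cdot,S)$ with a standard mollifier supported in $rB$. The distance function is $1$-Lipschitz, so
$$|\rho-\operatorname{dist}(\cdot,S)|\le r,\qquad\langle\nabla\rho(y),y-v\rangle\ge\rho(y)-r,\qquad|D^i\rho|\le C_ir^{1-i}\quad(i\ge1).\tag{7}$$

On each ray from $v$, the function $\rho$ starts at a value at most $r$, and it has positive derivative once it exceeds $r$. By the implicit function theorem,
$$\{\rho\le3r\}=\{v+t\omega\mid|\omega|=1,\ 0\le t\le\sigma(\omega)\}$$
for a smooth positive function $\sigma$. Moreover,
$$S_{2r}\subset\{\rho\le3r\}\subset\{\rho\le4r\}\subset S_{5r}.\tag{8}$$

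Let $\sigma_0:=\min\sigma$. Let $\xi$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. The map
$$\Xi(y):=v+\big[\sigma_0+\xi(|y|)\big(\sigma(y/|y|)-\sigma_0\big)\big]y$$
is a diffeomorphism of $\mathbb R^n$. It maps $B$ onto $\{\rho\le3r\}$, and it maps each ray from $0$ onto the parallel ray from $v$. Put $\psi':=\psi\circ\Xi$, and choose $\delta'>0$ with $\Xi((1+\delta')B)\subset\{\rho<4r\}$.

Finally, put $\beta:=\chi(\rho/r)$. Here $\chi$ is a fixed smooth nondecreasing function that vanishes exactly on $(-\infty,3]$ and equals $1$ on $[4,\infty)$. By (7), $\|\beta\|_p\le Cr^{-p}$ and $\langle\nabla\beta,y-v\rangle\ge0$.

*Part 2: a slope that does not reveal the new floor.* Choose an integer $m$ with
$$(2^{N+2}+2nN)/m\le\tau.$$
Put $R_t:=\frac\theta2(1+t/m)$, and choose $\lambda>0$ with $\lambda\sqrt n<\min\{r,\theta/(4m)\}$. For $i,l\in\{1,\dots,m\}$, define the shells and walls
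$$\Sigma_i:=\{R_{i-1}<|y|\le R_i\},\qquad W_l:=\Big\{y\ \Big|\ y_t/\lambda\in\mathbb Z+\big[\tfrac lm,\tfrac{l+1/2}m\big]\text{ for some coordinate }t\Big\}.$$
The shells are disjoint, and each point lies in at most $n$ of the sets $W_l$. The complement of $W_l$ consists of open cubes of side less than $\lambda$ with disjoint closures.

Fix a smooth radial function $\Gamma\ge2$ that has positive radial derivative for $0<|y|<1$ and equals $3$ for $|y|\ge1$. Let $\xi_i$ be smooth, radial and nondecreasing, equal to $0$ for $|y|\le R_{i-1/2}$ and to $1$ for $|y|\ge R_i$. Set
$$G_0:=\xi_i\Gamma+(1-\xi_i)|y-v|^2 .$$
Then
$$\nabla G_0=\xi_i\nabla\Gamma+2(1-\xi_i)(y-v)+(\Gamma-|y-v|^2)\nabla\xi_i.$$
Since $\langle y,y-v\rangle>0$ for $|y|\ge\theta/2$, each term has a non-negative inner product with $y-v$, and
$$\langle\nabla G_0(y),y-v\rangle>0\qquad\text{for }|y|<1,\ y\ne v.\tag{9}$$
Write $\omega(y):=(y-v)/|y-v|$. By (9), the map $H:=(G_0,\omega)$ is a diffeomorphism from $\{|y|<R_i,\ 0<G_0<2\}$ onto $(0,2)\times\mathbb S^{n-1}$.

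Let $\Omega:=\{|y|<R_i,\ \rho>4r\}$. A ray from $v$ that enters $\Omega$ stays in $\Omega$ until it reaches the sphere $|y|=R_i$. Let $Q_1,\dots,Q_q$ be those closures of cubes of the complement of $W_l$ that lie in $\Omega\cap\{|y|<R_{i-1/2}\}$. Choose disjoint open spherical caps, one inside each set $\omega(\operatorname{int}Q_t)$. Let $\omega_t$ be a diffeomorphism of $\mathbb R^{n-1}$ onto the $t$-th cap. Near $Q_t$, define
$$e_t(y):=H^{-1}\big(1+y_1,\ \omega_t(y_2,\dots,y_n)\big).$$

These are embeddings with disjoint images. After composing $\omega_t$ with a reflection if necessary, they preserve orientation. On $Q_t$ we have $G_0<1/2$ and $1+y_1\in(3/4,5/4)$. So each point of $e_t(Q_t)$ lies on a ray from $v$, beyond a point of $Q_t$ and before the sphere $|y|=R_i$. It therefore belongs to the component of $\Omega$ containing $Q_t$.

By (F4), there is a diffeomorphism $\Theta$, compactly supported in $\Omega$, that agrees with each $e_t$ on $Q_t$. The function $G:=G_0\circ\Theta\ge0$ has three properties.

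- **(G1)** $G=G_0$ near each point outside $\Omega$. In particular, $G=\Gamma$ for $|y|\ge R_i$.
- **(G2)** $\nabla G\ne0$ on $\Omega$, because $v\notin\Omega$.
- **(G3)** $G=1+y_1$ near each point $y\notin W_l\cup S_{6r}$ with $|y|\le R_{i-1}$.

For (G3), note that such a point lies in the interior of some $Q_t$, by (8) and the choice of $\lambda$.

We have constructed finitely many functions $G$, one for each net member and each pair $(i,l)$. Choose one number $b>0$ with $\|bG\|_p\le1$ for all of them.

*Part 3: the new well.* Fix a smooth radial function $w$ that equals $1$ on $\theta B$, equals $2$ for $|y|\ge1+\delta$, and has positive radial derivative in between. Let $m_0>0$ be the minimum of this derivative on $2\theta\le|y|\le1+\delta/2$. Let $\Lambda:=\max_{(1+\delta)B}|D\psi|$. Define
$$a:=\frac{2\Lambda\varepsilon}{m_0},\qquad h:=\beta\,(w+bG)-2-3b,\qquad\varphi':=\varphi+a\,h\circ\psi^{-1}.$$
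The function $h$ vanishes for $|y|\ge1+\delta$, and
$$\|\varphi'-\varphi\|_p\le C\varepsilon r^{-p}=CA^{-p}.$$
Here $C$ depends only on $n$, $p$, $\theta$ and the given well. Choosing $A$ with $CA^{-p}\le\tau$ gives item 1.

We check that $(\varphi',\psi',\delta')$ is a well. The function $\varphi\circ\psi$ is constant on $B$, and $h$ is constant on $\{\rho\le3r\}$. The remaining points fall into four cases.

- On $\Omega$, we have $\nabla h=b\nabla G\ne0$.
- Suppose that $|y|<1$, $y\notin\Omega$ and $\rho(y)>3r$. Both $\beta$ and $w$ are nondecreasing along rays from $v$. So (G1) and (9) give $\langle\nabla h,y-v\rangle\ge b\beta\langle\nabla G_0,y-v\rangle>0$.
- For $1\le|y|\le1+\delta$, the radial derivative of $\varphi'\circ\psi$ is positive, by (W2) and the choice of $w$.
- For $|y|>1+\delta$, we have $\varphi'=\varphi$.

This proves (W1). The second case also proves (W2).

Now let $y\notin S_{5r}$. If $2\theta\le|y|\le1+\delta/2$, then the radial derivative of $\varphi'\circ\psi$ is at least $am_0$, so $|\nabla\varphi'|\ge2\varepsilon$ at $\psi(y)$. If $1+\delta/2\le|y|\le1+\delta$, this radial derivative is at least that of $\varphi\circ\psi$, which has a positive minimum there. Outside $U$, $|\nabla\varphi|$ has a positive infimum. The last two bounds depend only on the given well. For small $\varepsilon_0$, we conclude that
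$$|\nabla\varphi'|>\varepsilon\quad\text{outside }\psi(S_{5r}\cup2\theta B).\tag{10}$$

*Part 4: the choice of $i$, $l$ and $\nu$.* Consider the two smooth functions
$$\varphi+a\,(w+b\widetilde G-2-3b)\circ\psi^{-1},\qquad\widetilde G=1+y_1\quad\text{or}\quad\widetilde G=\Gamma .$$
They do not depend on $i$, $l$ or the net member. The $i$-th *reference oracle* answers with the first function when $|y|\le R_i$ and with the second otherwise.

Fix the seed. As $i$ varies, each query has only two possible answers. So the $m$ reference runs together touch fewer than $2^{N+2}$ points within $N$ steps. The shells are disjoint. Averaging over the seed, we find an index $i$ whose reference run touches $\psi(\Sigma_i)$ with probability at most $2^{N+2}/m$.

Fix this $i$. Let $\nu(E)$ be the expected number of the $2N$ queries and reports of that run that lie in $\psi(E)$. Fix $l$ with $\nu(W_l)\le2nN/m$.

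Given an arbitrary admissible pair $(v,S)$, take a net member $(v',S')$ within $r$ of it. Use the well built from $(v',S',i,l)$. We have $S_r\subset S'_{2r}$ and $S'_{6r}\subset S_{7r}$. Item 2 then follows from (8), item 3 from the form of $\Xi$, and item 4 from (10).

By (G1) and (G3), the oracle of $\varphi'$ agrees with the reference oracle outside $\psi(\Sigma_i\cup W_l\cup S_{7r})$. The reference run touches this set within $N$ steps with probability at most $\tau+\nu(S_{7r})$. When it does not, the two runs coincide for $N$ steps. This proves item 5. □

### 5.2 Forcing Large Cluster Sets

**Theorem 5.1** *Let $p\ge2$ be an integer and let $0<p\alpha<n-1$. For every method, there is a coercive $f\in C^p(\mathbb R^n)$ with $|\nabla^2f|\le1$ such that:*

- *the stationary points of $f$ are its global minimizers, and they form a compact set $X^*\subset B$;*
- *almost surely, if the run on $f$ has order $\alpha$, then $\mathcal C\supset X^*$.*

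*In addition, any one of the following can be arranged:*

*(a) $\operatorname{vol}(B\setminus X^*)\le\kappa$ for a prescribed $\kappa>0$, provided that the method is deterministic;*

*(b) $\dim_HX^*\ge n-p\alpha$;*

*(c) $\dim X^*\ge n-1-\lfloor p\alpha\rfloor$.*

*Proof* We first give the construction common to the three cases.

*The stages.* In (a) and (b), put $V:=\mathbb R^n$. In (c), put $V:=\mathbb R^k\times\{0\}$, where $k:=n-1-\lfloor p\alpha\rfloor\ge1$. Let $O_0,O_1,\dots$ list the open balls with rational center and radius, each infinitely often. Put $\tau_j:=2^{-j-2}$.

Starting from $(\varphi_0,\mathrm{id},1)$, we construct wells $(\varphi_j,\psi_j,\delta_j)$ with sets $K_j\subset U_j$. Write $D_j:=\psi_j(B\cap V)$.

Suppose that $O_j$ meets $D_j$. Then $\psi_j(u)\in O_j$ for some $u\in V\cap\operatorname{int}B$. Let $\zeta$ be a smooth cutoff supported in $\operatorname{int}B$ and equal to $1$ on $[0,u]$. Precompose $\psi_j$ with the time-one flow of the field $\zeta u$. This preserves (W2), $K_j$, $U_j$ and $D_j$, and it gives $\psi_j(0)\in O_j$. Thus, for all small $\theta$,
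$$\psi_j(2\theta B)\subset O_j\qquad\text{whenever }O_j\cap D_j\ne\emptyset.\tag{11}$$

At stage $j$, we first choose a small $\theta$ and then a small $\varepsilon=\varepsilon_j\le\mathrm e^{-j-1}$. We apply Lemma 5.1 with $\tau=\tau_j$ and
$$N=N_j:=\lceil\varepsilon^{-\alpha}\log^j(1/\varepsilon)\rceil .$$
In each of the three cases we will choose an admissible pair such that
$$\nu(S_{7r})\le\tau_j,\qquad K_{j+1}\subset D_{j+1}+2^{-j}B.\tag{12}$$
The second condition is automatic when $V=\mathbb R^n$. Put $Z_j:=\psi_j(S_{7r})$.

*The limit function.* Since $\sum\tau_j=1/2$, the functions $\varphi_j$ converge uniformly, with their derivatives up to order $p$, to a coercive $f\in C^p$ with $|\nabla^2f|\le1$. We have
$$U_{j+1}\subset Z_j\subset K_j\subset U_j,$$
and $f=\varphi_{j+1}$ outside $U_{j+1}$.

A point of $\bigcap K_j$ minimizes every $\varphi_j$, so it minimizes $f$. If $x\notin K_j$ for some $j$, then $\nabla f(x)=\nabla\varphi_{j+1}(x)\ne0$. Hence $X^*=\bigcap K_j$, and there are no other stationary points.

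*The cluster set.* The runs on $f$ and on $\varphi_{j+1}$ agree until they touch $Z_j$. By Lemma 5.1 and (12), this happens within $N_j$ steps with probability at most $2\tau_j$. By the Borel–Cantelli lemma, it almost surely happens for only finitely many $j$.

Consider such a run, and suppose that it has order $\alpha$. For every large $j$, there is $k_j\le N_j$ with $|\nabla f(x^{k_j})|\le\varepsilon_j$ and $x^{k_j}\notin Z_j$. By item 4 of Lemma 5.1, $x^{k_j}$ lies in the set $\psi_j(2\theta B)$ of stage $j$. The gradients at these points are nonzero and tend to zero, so $k_j\to\infty$.

Let $O$ be a rational ball meeting $X^*$. By (12), it meets $D_j$ for all large $j$. By (11), it contains $x^{k_j}$ for infinitely many $j$. Hence $\mathcal C\supset X^*$.

It remains to choose the admissible pairs. Fix a stage and write $\psi=\psi_j$. The constants below may depend on the stage and on $\theta$, but not on $\varepsilon$. We use two estimates. First,
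$$Nr^t\to0\quad\text{as }\varepsilon\to0,\qquad\text{for every }t>p\alpha.\tag{13}$$
Second, if $v$ is uniform in $(\theta/10)B$ and $E$ is a Borel set, then Fubini's theorem gives
$$\mathbb E\,\nu(v+E)\le CN\operatorname{vol}(E).\tag{14}$$

*Case (a).* Choose $\theta$ so small that $\operatorname{vol}\psi(B\setminus(1-\theta)B)\le\kappa\tau_j$. The measure $\nu$ is carried by at most $2N$ points $q_i$. For $|v|\le\theta/10$, put
$$S:=\{y\in(1-\theta)B\mid\operatorname{dist}(q_i,[v,y])\ge8r\text{ for all }i\}.$$
If $S\ne\emptyset$, then $(v,S)$ is admissible and $\nu(S_{7r})=0$.

The set of points excluded by $q_i$ has volume at most $C(r/|q_i-v|)^{n-1}$. This is trivial if $|q_i-v|\le16r$. Otherwise, the excluded points lie in a cone with apex $v$ and half-angle $\arcsin(8r/|q_i-v|)$.

The mean of $|q_i-v|^{1-n}$ over $v\in(\theta/10)B$ is bounded uniformly in $q_i$. So, for some $v$,
$$\operatorname{vol}\big((1-\theta)B\setminus S\big)\le CNr^{n-1}.$$
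The right side tends to zero by (13). For small $\varepsilon$, the set $S$ is therefore nonempty, and $\operatorname{vol}(K_j\setminus K_{j+1})\le2\kappa\tau_j$. Summing over $j$ proves (a).

*Case (b).* Fix numbers $1<s_0<s_1<\cdots$ tending to $n-p\alpha$. We maintain positive numbers $c_0,\dots,c_j$ and a probability measure $\mu_j$ on $K_j$ with bounded density, such that
$$I_j(\mu_j)<1,\qquad I_j(\mu):=\sum_{i\le j}c_i\iint|x-x'|^{-s_i}\,d\mu(x)\,d\mu(x').$$
Initially, $\mu_0$ is uniform on $B$ and $c_0$ is small.

Let $Y$ be a random point of $B$ such that $\psi(Y)$ has law $\mu_j$. Let $t$ be uniform in $[1-2\theta,1-\theta]$ and $Z$ uniform in $B$, all independent. For $|v|\le\theta/10$ and $r\le\theta/2$, consider the point
$$\psi(v+tY+rZ).$$
Its density is bounded uniformly in $v$, $r$ and $\theta$. Its distance from $\psi(Y)$ tends to zero uniformly as $\theta\to0$. The kernel of $I_j$ is integrable near the origin and uniformly continuous away from it. So, for small $\theta$, there is $q<1$ such that the laws of all these points satisfy $I_j\le q$. Fix such a $\theta$.

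Put $M:=\lceil r^{1-s_{j+1}}\rceil$. Draw independent copies $Y_1,\dots,Y_M$ of $Y$, and an independent uniform point $v\in(\theta/10)B$. Define
$$S:=v+\bigcup_{i=1}^M[0,(1-\theta)Y_i].$$
The pair $(v,S)$ is admissible. Given $v$ and the $Y_i$, let $\mu'$ be the average over $i$ of the laws of $\psi(v+tY_i+rZ)$. This measure has bounded density and is carried by $\psi(S_r)$.

We estimate $\mathbb EI_j(\mu')$. The terms with two different indices contribute at most $q$. For the other terms, fix $Y_i$. The probability that $tY_i+rZ$ lies in a given ball of radius $u$ is at most
$$C\,\frac u{|Y_i|}\min\{1,(u/r)^{n-1}\}.$$
Indeed, the component of $rZ$ orthogonal to $Y_i$ must lie in a ball of radius $u$. Given $Z$, the number $t$ must then lie in an interval of length $2u/|Y_i|$.

Integrating this bound against $s\,u^{-s-1}du$ shows that the $s$-energy of this law is at most $Cr^{1-s}/|Y_i|$, for $1<s<n$. Since $\psi$ is bi-Lipschitz on $B$ and $\mathbb E|Y|^{-1}<\infty$,
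$$\mathbb EI_j(\mu')\le q+\frac{Cr^{1-s_j}}M\le q+Cr^{s_{j+1}-s_j}.$$
By (13) and (14),
$$\mathbb E\,\nu(S_{7r})\le CNMr^{n-1}\le C'Nr^{n-s_{j+1}}\to0.$$
For small $\varepsilon$, some outcome therefore satisfies $I_j(\mu')+\nu(S_{7r})/\tau_j<1$. Take this outcome and set $\mu_{j+1}:=\mu'$. Since $\mu_{j+1}$ has bounded density, we can choose $c_{j+1}>0$ with $I_{j+1}(\mu_{j+1})<1$.

Let $\mu$ be a weak limit point of $\{\mu_j\}$. It is a probability measure on $X^*$. By lower semicontinuity, its $s_i$-energy is at most $1/c_i$ for each $i$. Now (F1) proves (b).

*Case (c).* Let $u:=k^{-1/2}$ and $J:=[-u,u]^k\times\{0\}\subset B\cap V$. We maintain continuous maps $\gamma_j:J\to D_j$, starting with the identity.

Take $S:=v+(1-\theta)(B\cap V)$. Then $\operatorname{vol}(S_{7r})\le Cr^{n-k}$, and $n-k>p\alpha$. By (13) and (14), for small $\varepsilon$ there is $v\in(\theta/10)B$ with $\nu(S_{7r})\le\tau_j$.

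Items 2 and 3 of Lemma 5.1 give $\psi(S+v'-v)\subset D_{j+1}$. Since $K_{j+1}\subset\psi(S_{7r})$, the second condition in (12) holds for small $\varepsilon$. Define
$$\gamma_{j+1}:=\psi\big(v'+(1-\theta)\,\psi^{-1}\circ\gamma_j\big).$$
This map takes values in $D_{j+1}$. For small $\theta$ and $\varepsilon$, we have $|\gamma_{j+1}-\gamma_j|\le u\tau_j$.

The maps $\gamma_j$ converge uniformly to a continuous map $\gamma:J\to X^*$ with $|\gamma(x)-x|\le u/2$. Take any finite open cover of $X^*$ by sets of diameter less than $u$. Their preimages cover $J$, and none meets two opposite faces. By (F3), some $k+1$ members of the cover have a common point. Thus $\dim X^*\ge k$. □

### 5.3 The Sharp Bounds

**Theorem 5.2** *Let $2n/(n+2)\le\alpha<(n-1)/2$, and consider the methods of order $\alpha$ on $\mathcal P$.*

1. *For every deterministic method and every $\kappa>0$, there is a problem in $\mathcal P$ on which $\operatorname{vol}(B\setminus\mathcal C)\le\kappa$.*
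2. *The least $s$ for which some randomized method satisfies $\dim_H\mathcal C\le s$ almost surely on every problem in $\mathcal P$ is $s=n-2\alpha$.*
3. *The least $q$ for which some method satisfies $\dim\mathcal C\le q$ almost surely on every problem in $\mathcal P$ is $q=n-1-\lfloor2\alpha\rfloor$. It is attained by a deterministic method.*
4. *Almost sure convergence of the whole sequence can be guaranteed on all problems in $\mathcal P$ with $\dim_HX^*>s$, and on all those with $\dim X^*>q$. Neither strict inequality can be relaxed to a weak one. No deterministic method converges on all problems in $\mathcal P$ with $\operatorname{vol}(X^*)>0$.*

*Proof* The positive statements are Theorem 4.2. For the negative statements, apply Theorem 5.1 with $p=2$. Its functions, together with $F\equiv-1$, belong to $\mathcal P$. A method of order $\alpha$ therefore satisfies $\mathcal C\supset X^*$ almost surely. In cases (b) and (c), and in case (a) with $\kappa<\operatorname{vol}(B)$, the set $X^*$ has more than one point, so the sequence diverges. □

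**Remark 5.1** Theorem 5.1 applies to the bundle method of [1]. Run that method with the full bundle, zero tolerances, prox-parameter $10$ and improvement parameter $0.05$. Start the convexification parameter at $1$, as the concluding section of [1] allows. Let $F\equiv-1$, and let $f$ be coercive with $|\nabla^2f|\le1$. The convexification parameter then stays equal to $1$.

Put $g:=\nabla f(x^k)$. For every $d$, the cutting-plane model satisfies
$$f(x^k)+\langle g,d\rangle\le\widehat P_k(x^k+d)\le f(x^k)+\langle g,d\rangle+|d|^2 .$$
For the computed step $d$, the predicted decrease $\delta$ therefore satisfies $\delta\ge\frac{11}2|d|^2+|g|^2/24$, and
$$f(x^k+d)\le f(x^k)-\delta+|d|^2\le f(x^k)-\delta/2 .$$
Every step is serious, and the run has order $2$. For $n\ge6$, there is thus a $C^2$ function on which the stability centers accumulate on a set of positive volume. For this initialization, [1, Theorem 4.2(1)] can only hold as a statement about accumulation points.

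## 6 Conclusions

For problems satisfying Assumption 2.1 and for $2n/(n+2)\le\alpha<(n-1)/2$, we have determined how far from convergence a method of order $\alpha$ must be in the worst case. Randomization does not improve the covering dimension of the cluster set. It does improve its metric size, from positive volume to Hausdorff dimension $n-2\alpha$. The same two dimensions are the exact thresholds above which the size of the solution set makes convergence attainable.

The results are asymptotic in $\varepsilon$ and concern oracle calls in a fixed dimension. The algorithm searches grids, and its constants are at least exponential in $n$. It shows that the bounds are attained and is not meant for large problems. The lower bounds also hold for $C^p$ functions when $p\alpha<n-1$, with $2\alpha$ replaced by $p\alpha$. We have proved matching upper bounds only for $p=2$.
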